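# Universality and hardness of simultaneous policy iteration for $H_\infty$ control of linear discrete-time systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Policy-iteration-based minimax Q-learning seeks an $H_\infty$ controller by improving the controller and the disturbance simultaneously. The underlying iteration is Newton's method for the game algebraic Riccati equation (GARE), and it has been asserted to converge from every stabilizing pair of gains. We disprove this assertion and limit how far it can be repaired. First, for any continuous self-map of a cube, we construct a plant on which six iterations reproduce one application of the map, indefinitely, with an arbitrarily small error per application. Second, deciding whether the iteration converges is PSPACE-hard, even for stable plants and zero initial gains. Third, there are stable plants with $n$ states on which it converges from zero gains only after $2^{\Omega(n)}$ iterations, while value iteration needs polynomially many. In all these examples the GARE has a positive definite stabilizing solution, every pair of gains is stabilizing, and every Q-function is strictly convex–concave in the inputs. The results concern exact arithmetic and plants with many states and inputs.

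**Key words:** $H_\infty$ control; Zero-sum dynamic game; Policy iteration; Minimax Q-learning; Newton's method; Computational complexity

## 1 Introduction

Reinforcement learning methods for linear systems are often built on value iteration or policy iteration (PI). For the linear quadratic regulator, PI is Newton's method for the Riccati equation and converges from every stabilizing gain (Hewer, 1971). The $H_\infty$ problem adds a maximizing player, the disturbance (Başar and Bernhard, 1995). Both approaches extend to this game: value iteration in Al-Tamimi et al. (2007), and PI with simultaneous updates in Kiumarsi et al. (2017), Luo et al. (2021), and Li et al. (2022).

Li et al. (2022) identify simultaneous PI with Newton's method for the game algebraic Riccati equation (GARE). They conclude that it converges from any stabilizing gains, and base the convergence of their minimax Q-learning method on this conclusion. In their example, started at zero gains, PI takes 8 iterations and value iteration takes 50.

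With two players, however, the quadratic term is indefinite and Hewer's monotonicity argument is unavailable. In continuous time, Lanzon et al. (2008) obtain global convergence with a nested scheme, while Saak and Werner (2024) report finding no solvable indefinite equation on which Newton's method diverges. Failures are known for other algorithms: alternating updates can lose stability (Zhang et al., 2020), and a single-loop gradient method can diverge (Lee, 2027).

More is known for finite models. Simultaneous PI can fail to converge in Markov games (van der Wal, 1978). Strategy improvement and PI can take exponentially many steps (Friedmann, 2009; Fearnley, 2010), and predicting strategy improvement is PSPACE-complete (Fearnley and Savani, 2015). Those constructions rely on switching between discrete actions, whereas PI for a linear quadratic game is a single rational map. The closest smooth precedent is the universality of replicator dynamics in general matrix games (Andrade et al., 2021). We know of no published universality, hardness, or exponential lower bound for Newton's method on the GARE.

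We prove three results.

1. Simultaneous PI can simulate any continuous self-map of a cube, with any prescribed error per step (Theorem 1). These runs never converge, although every iterate is admissible. The global convergence assertion of Li et al. (2022) is therefore false, and assuming admissibility of all iterates does not repair it.

2. Deciding convergence from zero gains on a stable plant is PSPACE-hard (Theorem 2). Unless P = PSPACE, no condition checkable in polynomial time is necessary and sufficient for convergence.

3. Convergent runs from zero gains can be exponentially slower than value iteration (Theorem 3).

The starting point is that two Riccati steps with opposite quadratic terms cancel exactly, but their Newton linearizations do not. We show that the discrepancy can be programmed. Three standard devices are borrowed: cyclic reformulation of periodic systems (Bittanti and Colaneri, 2009), generation of Lie brackets by commutators (Jurdjevic, 1997), and cancellation of error terms by complex step lengths (Suzuki, 1990).

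Notations: $\|\cdot\|$ is the spectral norm, $|\cdot|$ is the maximum norm of a vector, and $e_i$ is a coordinate vector. Superscripts $\mathsf T$ and $\mathsf H$ denote the transpose and conjugate transpose, and $\mathrm i^2=-1$. A diagonal matrix is identified with the vector of its diagonal entries. Stable means Schur stable.

## 2 Problem statement

A *plant* consists of a system and a stage cost,
$$\xi_+=A\xi+Bu+Dw,\qquad \xi^{\mathsf T}S\xi+u^{\mathsf T}Ru-\gamma^2w^{\mathsf T}w .$$
We take $\gamma=1$; other levels follow by scaling $D$. Put $\mathcal B=[B\ \ D]$, $J=\operatorname{diag}(R,-I)$, and
$$\mathcal K(P)=(J+\mathcal B^{\mathsf T}P\mathcal B)^{-1}\mathcal B^{\mathsf T}PA,\qquad A_P=A-\mathcal B\mathcal K(P),\qquad \mathcal R(P)=S+A^{\mathsf T}PA_P .$$
The GARE is $P=\mathcal R(P)$, and value iteration applies $\mathcal R$ repeatedly.

Starting from a stacked pair of gains $K^1$, simultaneous PI computes, for $l=1,2,\dots$,
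$$P^l=S+(K^l)^{\mathsf T}JK^l+(A-\mathcal BK^l)^{\mathsf T}P^l(A-\mathcal BK^l),\qquad K^{l+1}=\mathcal K(P^l).\tag{1}$$
This is Algorithm 1 of Li et al. (2022), with the index of $P$ shifted and the stopping test omitted. Their online Algorithm 2 produces the same gains when its inner loops reach their intended limits.

A plant is *regular* if $S,R>0$, $(A,B)$ is controllable, and the GARE has a solution $P^*>0$ with $I-D^{\mathsf T}P^*D>0$ and $A_{P^*}$ stable. Such plants meet the standing assumptions of Li et al. (2022).

A run of (1) is *admissible* if, for all $l$,
$$A-\mathcal BK^l\ \text{is stable},\qquad P^l>0,\qquad I-D^{\mathsf T}P^lD>0 .$$
Every Q-function is then strictly convex in $u$ and strictly concave in $w$. The run *converges* if $P^l\to P^*$. By continuity, this is equivalent to convergence of the gains to the saddle gains.

## 3 Offline policy iteration on cyclic plants

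We first translate PI into an operation on sequences $X=(X^l)_{l\in\mathbb Z}$ of complex $k\times k$ matrices. Let $f_G(Z)=Z(I+GZ)^{-1}$, so that $f_G\circ f_{G'}=f_{G+G'}$. Its Newton linearization is
$$\begin{aligned}(\mathcal T_GX)^l&=f_G(X^{l-1})+f_G'(X^{l-1})[X^l-X^{l-1}]\\&=(I+X^{l-1}G)^{-1}(X^l+X^{l-1}GX^{l-1})(I+GX^{l-1})^{-1}.\end{aligned}\tag{2}$$

A *word* is a list $(G_0,\dots,G_{L-1})$ of matrices over $\mathbb Q(\mathrm i)$ with $G_t^{\mathsf T}=G_t$. It acts by
$$X_0=X,\qquad X_{t+1}=\mathcal T_{G_t}X_t,\qquad \mathcal MX=X_L .$$
The value $(\mathcal MX)^l$ depends only on $X^{l-L},\dots,X^l$. It is affine in $X^l$, with linear part $M_1X^lM_2$, where
$$\begin{aligned}M_1&=(I+X_{L-1}^{l-1}G_{L-1})^{-1}\cdots(I+X_0^{l-1}G_0)^{-1},\\ M_2&=(I+G_0X_0^{l-1})^{-1}\cdots(I+G_{L-1}X_{L-1}^{l-1})^{-1}.\end{aligned}$$

Let $V$ be the diagonal unitary matrix with entries $(4k+\mathrm ij)/(4k-\mathrm ij)$, $1\le j\le k$. Define
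$$\tau(Z)=V^{\mathsf H}Z^{\mathsf H}V,\qquad \tilde Z=\begin{bmatrix}\operatorname{Re}Z&-\operatorname{Im}Z\\ \operatorname{Im}Z&\operatorname{Re}Z\end{bmatrix},\qquad \mathcal E(Z)=\begin{bmatrix}0&\tilde Z\\ \tilde Z^{\mathsf T}&0\end{bmatrix}.$$

**Lemma 1** Consider a word with $\sum_tG_t=0$ and rationals $\delta>0$ and $0<\theta\le10^{-3}$. Put $\rho=1-\delta/2$. If $\delta$ and $\theta^{-1}\sum_t\|G_t\|$ are below a suitable absolute constant, one can compute in polynomial time a regular rational plant with $4k(L+1)$ states and the following property.

Suppose that $\|X_t^l\|\le60$ for all $t,l$, and that for every $l\ge1$,
$$X^l=\rho^2\tau\big((\mathcal MX)^l\big),\qquad \rho^2\|M_1\|\,\|M_2\|<1.\tag{3}$$
Define
$$P^l=P^*+\theta\operatorname{diag}\big(\mathcal E(X_0^l),\dots,\mathcal E(X_L^l)\big),\qquad l\ge0.\tag{4}$$
Then $(P^l)_{l\ge1}$ is the run from $K^1=\mathcal K(P^0)$. It is admissible, and $(P^l)_{i,2k+i}=\theta\operatorname{Re}X^l_{ii}$ for $i\le k$.

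**Proof** Split the state into blocks $0,\dots,L$ of size $4k$. Define $F$ by
$$(F\xi)_t=\xi_{t+1}\ \ (t<L),\qquad (F\xi)_L=\rho\, \mathcal O\xi_0,\qquad \mathcal O=\begin{bmatrix}0&\tilde V\\ \tilde V&0\end{bmatrix}.$$
The matrix $\mathcal O$ is orthogonal, and $\mathcal O^{\mathsf T}\mathcal E(Z)\mathcal O=\mathcal E(\tau Z)$.

Let $\Gamma$ be block diagonal, with $\Gamma_t=\theta^{-1}\mathcal E(G_t^{\mathsf H})$ for $t<L$ and $\Gamma_L=0$. Put $\nu=(1-\rho^2)/(L+1)$, and let $\Sigma$ be block diagonal with $\Sigma_t=(1-t\nu)I-\sum_{s<t}\Gamma_s$. Since $\sum_t\Gamma_t=0$,
$$\Sigma-\Gamma-F\Sigma F^{\mathsf T}=\nu I.\tag{5}$$
Set $P^*=\Sigma^{-1}$ and $H=(I-\Gamma P^*)^{-1}\Gamma$, which is symmetric. The plant is
$$A=(I-\Gamma P^*)^{-1}F,\quad B=\tfrac12(I+H),\quad D=\tfrac12(I-H),\quad R=I,\quad S=P^*-F^{\mathsf T}(\Sigma-\Gamma)^{-1}F .$$
By (5), $S=\Sigma^{-1}-(\Sigma+\nu F^{-1}F^{-\mathsf T})^{-1}$. The smallness assumption therefore gives
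$$\|P^*-I\|,\ \|H\|,\ \|A-F\|,\ \|S\|\le10^{-3},\qquad S\ge\tfrac\nu2I.\tag{6}$$

We have $\mathcal BJ^{-1}\mathcal B^{\mathsf T}=B^2-D^2=H$. Hence, for $P=P^*+E$,
$$A_P=(I+HP)^{-1}A=(I+\Gamma E)^{-1}F .$$
In particular, $A_{P^*}=F$ is stable and $\mathcal R(P^*)=S+A^{\mathsf T}P^*F=P^*$. By (6), $B$ is invertible and $I-D^{\mathsf T}P^*D>0$, so the plant is regular. The identity $\mathcal R(P)-\mathcal R(P^*)=A_{P^*}^{\mathsf T}EA_P$ gives
$$\mathcal R(P^*+E)-P^*=F^{\mathsf T}f_\Gamma(E)F.\tag{7}$$

The evaluation equation for the gain $\mathcal K(P)$ can be written $P'=\mathcal R(P)+A_P^{\mathsf T}(P'-P)A_P$. In terms of errors, (1) is thus $E^l=F^{\mathsf T}(\mathcal T_\Gamma E)^lF$. Since
$$\mathcal E(G^{\mathsf H})\mathcal E(Z)=\operatorname{diag}\big((\widetilde{ZG})^{\mathsf T},\widetilde{GZ}\big),$$
substituting (4) turns block $t+1$ of this equation into $X_{t+1}^l=(\mathcal T_{G_t}X_t)^l$. Block $0$ becomes the equation in (3). So (4) solves the evaluation equations.

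The closed loop $A_{P^{l-1}}$ is block cyclic, and the product of its blocks around the cycle is $\rho\operatorname{diag}(\tilde M_1^{\mathsf T},\tilde M_2)\mathcal O$. The square of this product has norm at most $\rho^2\|M_1\|\|M_2\|<1$. The closed loop is therefore stable, and each evaluation equation has only one solution.

Finally, $\|P^l-I\|\le0.061$ gives the other admissibility conditions, and $\Sigma_0=I$ gives the formula for the entries. □

We next study which maps $\mathcal M$ are available.

**Definition 1** A *field* is a shift-invariant map on sequences whose value at time $l$ is a polynomial in finitely many of $X^l,X^{l-1},\dots$. A field $Y$ is *realizable with weight $p$* if some word, after multiplication of all its matrices by $\varepsilon$, acts as
$$X\mapsto X+\varepsilon^pY(X)+O(\varepsilon^{p+1}).$$
We write $Y\cdot Z$ for the derivative of $Z$ in the direction $Y$, and $[Y,Z]=Y\cdot Z-Z\cdot Y$.

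By (2), a field of weight $p$ is homogeneous of degree $p+1$. On a constant sequence, the coefficient of $\varepsilon$ is $-X(\sum_tG_t)X$. Thus $\sum_tG_t=0$ whenever $p\ge2$.

**Lemma 2** The realizable fields of weight $p$ form a vector space over $\mathbb Q(\mathrm i)$. The bracket of realizable fields of weights $p$ and $p'$ is realizable with weight $p+p'$. The new words use only scalar multiples of the matrices in the old words.

**Proof** Concatenating words adds their fields, and scaling a word by $z\in\mathbb Q(\mathrm i)$ multiplies its field by $z^p$. The finite sums of $p$th powers in $\mathbb Q(\mathrm i)$ are closed under multiplication by positive rationals, because $m/j=mj^{p-1}j^{-p}$. By density, they contain the vertices of a triangle with $0$ in its interior. They therefore exhaust $\mathbb Q(\mathrm i)$, which proves the first claim.

Consequently, the lowest-order correction of any word can be cancelled by appending scaled copies of that word. Repeating this gives an inverse word up to any prescribed order.

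If $\mathcal M$ and $\mathcal M'$ realize $Y$ and $Z$, then
$$\mathcal M'\mathcal M-\mathcal M\mathcal M'=\varepsilon^{p+p'}[Y,Z]+O(\varepsilon^{p+p'+1}).$$
Composing $\mathcal M'\mathcal M$ with an approximate inverse of $\mathcal M\mathcal M'$ realizes the bracket. □

For a real diagonal sequence $x$ and a time $l$, write
$$d=x^{l-1},\qquad a=x^l-x^{l-1},\qquad b=x^{l-1}-x^{l-2},\qquad c=x^{l-2}-x^{l-3}.$$

**Lemma 3** There are realizable fields whose restrictions to real diagonal sequences are
$$W^{ii}=a_ib_i^2e_i,\qquad W^{ij}=b_ib_j(a_ie_i+a_je_j)\quad(i\ne j),$$
$$U^i=\big(b_i^4+4(d_i-b_i)a_ib_i^2\big)e_i,\qquad N^i=\big(d_ia_ib_i^2-2a_ib_ic_i^2\big)e_i .$$
The first two have weight 2 and the last two have weight 3. Each word involves only the displayed indices.

**Proof** Multiples of $e_ie_i^{\mathsf T}$ act on diagonal sequences through coordinate $i$ alone, so we begin with scalars. Let $g,h=O(\varepsilon)$. At times $l-1$ and $l$, the sequence $\mathcal T_hx$ equals $f_h(d)+\kappa$ and $f_h(d)+\hat a$, where
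$$\kappa=\frac{hb^2}{(1+hd)(1+h(d-b))^2},\qquad \hat a=\frac a{(1+hd)^2}.$$
If $\kappa$ were zero, the chain rule would give $\mathcal T_g\mathcal T_hx=\mathcal T_{g+h}x$. The difference is therefore $\int_0^\kappa f_g''(f_h(d)+s)(\hat a-s)\,ds$. In this integral $f_g''=-2g(1-3gd)+O(\varepsilon^3)$, so
$$\mathcal T_g\mathcal T_hx-\mathcal T_{g+h}x=-2gh\,ab^2+6g^2h\,dab^2+gh^2(10dab^2+b^4-4ab^3)+O(\varepsilon^4).\tag{8}$$

Thus the word $(\varepsilon,-\varepsilon)$ acts as
$$x+2\varepsilon^2W-\varepsilon^3U+O(\varepsilon^4).\tag{9}$$
Also by (8), $\mathcal T_{-2\varepsilon}\mathcal T_\varepsilon x=\mathcal T_{-\varepsilon}x+z$, where
$$z^l=4\varepsilon^2ab^2+\varepsilon^3(4dab^2-2b^4+8ab^3)+O(\varepsilon^4).$$
Applying $\mathcal T_\varepsilon$ gives $\mathcal T_\varepsilon\mathcal T_{-\varepsilon}x+z^l-2\varepsilon(dz^l+az^{l-1})+O(\varepsilon^4)$. Here $z^{l-1}=4\varepsilon^2bc^2+O(\varepsilon^3)$, and the first term is (9) with $-\varepsilon$ in place of $\varepsilon$. Hence the word $(\varepsilon,-2\varepsilon,\varepsilon)$ acts as
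$$x+6\varepsilon^2W+\varepsilon^3(4N-U)+O(\varepsilon^4).$$
Following either word by its copy scaled by $\mathrm i$ cancels the $\varepsilon^2$ term, on all matrix sequences, and multiplies the $\varepsilon^3$ term by $1-\mathrm i$. Lemma 2 now gives $W^{ii}$, $U^i$, and $N^i$.

For matrices, the same calculation to second order has $\kappa=\varepsilon bGb+O(\varepsilon^2)$. It shows that $(\varepsilon G,-\varepsilon G)$ adds $\varepsilon^2(aGbGb+bGbGa)+O(\varepsilon^3)$. For $G=e_ie_j^{\mathsf T}+e_je_i^{\mathsf T}$ and diagonal $a,b$, the coefficient is $2W^{ij}$. □

These fields preserve real diagonal sequences. Their $i$th components have the form
$$\alpha_ix_i^l+\beta_i,\qquad \alpha_i,\beta_i\ \text{depending only on times before }l.\tag{10}$$
Both properties pass to brackets and real linear combinations.

Call a real diagonal sequence *paused* if no two consecutive increments are both nonzero vectors. A *program* is a list of polynomials
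$$q_i(c)=c_i^6\,\pi_i(c_ic_1,\dots,c_ic_k),\qquad i=1,\dots,k,$$
where each $\pi_i$ has rational coefficients.

**Lemma 4** For each $q_i$ there is a finite sum $\Phi^{(i)}$ of realizable fields of weights at least 6, each preserving real diagonal sequences and satisfying (10), such that on paused sequences
$$\Phi^{(i)}=\big(q_i(c)\,a_i-\tfrac12d_i\,q_i(b)\big)e_i.\tag{11}$$
Its words involve only the indices occurring in $q_i$.

**Proof** On a paused sequence, every product containing entries of two consecutive increments vanishes. Hence $W^{ij}$ and $N^i$ vanish at all times, and $U^i=b_i^4e_i$.

Suppose that a field $Y$ equals $g(b)e_i$ on paused sequences, for a nonconstant monomial $g$. Along $Y$, only coordinate $i$ varies, and
$$Y\cdot a_i=g(b)-g(c),\qquad Y\cdot b_i=g(c)-g(c'),$$
where $c'$ is the increment preceding $c$. Derivatives along $W^{ij}$ and $N^i$ are zero. Discarding the vanishing products, we obtain on paused sequences
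$$[Y,W^{ij}]=b_ib_j\,g(b)\,e_i,\qquad [Y,N^i]=\big(d_ib_i^2g(b)-2a_ic_i^2g(c)\big)e_i .$$
The first formula also holds for $j=i$.

Starting from $U^i$, repeated use of the first formula produces every monomial $g(b)=b_i^4\prod_r(b_ib_{j_r})$. The second formula, multiplied by $-1/2$, gives (11) for $q_i(c)=c_i^2g(c)$. Take rational linear combinations. □

## 4 Simulation of prescribed dynamics by policy iteration

We now add a strong damping term that forces every second iteration to pause, so that (11) governs the remaining iterations.

### 4.1 Derivation of the reduced recursion

Fix a program and a positive integer $\Lambda$. Put
$$\Phi=\sum_i\Phi^{(i)},\qquad \Psi=\Phi-\Lambda\sum_iW^{ii}.$$
This is a finite sum of realizable fields. Let $p_0\ge6$ be a common multiple of their weights, let $\varepsilon>0$ be rational, and set $\delta=\varepsilon^{p_0}$. Scale each word of weight $p$ by $\varepsilon^{p_0/p}$.

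Words with disjoint index sets may be merged by padding with zero matrices and adding them stage by stage. On diagonal sequences they still act independently. We concatenate the merged words to obtain $\mathcal M$.

A family of programs is *local* if, up to renaming indices, all $q_i$ come from a fixed finite list and each index occurs in boundedly many of them. For such a family and fixed $\Lambda$, greedy coloring gives boundedly many merged words. Hence $L=O(1)$.

Let $\Pi Z$ be the real part of the diagonal of $Z$, and write $x^l=\Pi X^l$. Define
$$\|Z\|_\delta=\max\big\{|\Pi Z|,\ \sqrt\varepsilon\,\delta^{-1}\|Z-\Pi Z\|\big\},\qquad \omega_l=\max_{l-L\le j<l}\|X^j\|_\delta .$$
The *pivots* at time $l$ are $\lambda_i=1-\partial\Psi_i(x)^l/\partial x_i^l$. By (10), they depend only on earlier times.

**Lemma 5** Let $\varepsilon$ be sufficiently small. Suppose that $\|X^j\|_\delta\le50$ for $j<l$ and that all pivots at time $l$ are at least $1/5$. Then the inequality in (3) holds, the equation in (3) has a unique solution $X^l$, and
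$$\max\big\{|x^l-\Psi(x)^l|,\ \sqrt\varepsilon\,\delta^{-1}\|X^l-x^l\|\big\}\le\frac{\omega_l}{200\Lambda}.\tag{12}$$
For a local family and fixed $\Lambda$, one can take $1/\varepsilon$ to be an integer polynomial in $k$.

**Proof** Constants in this proof are independent of $\varepsilon$ and $l$. Put $\omega=\max(\omega_l,\|X^l\|_\delta)$, and first let $X^l$ be arbitrary with $\omega\le100$.

A merged word with field $Y$ maps $x$ to $x+\delta Y(x)+O(\delta\varepsilon\omega)$, because its remainder is analytic and vanishes at $x=0$. Its difference from the identity has Lipschitz constant $O(\varepsilon)$ on bounded sets. The input to each merged word stays within $O(\delta\omega/\sqrt\varepsilon)$ of $x$. Summing over these words gives
$$(\mathcal MX)^l=X^l+\delta\Psi(x)^l+O(\delta\sqrt\varepsilon\,\omega).\tag{13}$$
The remainder is real-affine in $X^l$, so (13) extends to all $X^l$.

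*Stability.* Replacing the past of $X$ by that of $x$ changes $M_1$ and $M_2$ by $O(\delta\sqrt\varepsilon)$. For the past $x$, all intermediate matrices are complex symmetric, so $M_1=M_2^{\mathsf T}$. Varying the current value by $e_ie_i^{\mathsf T}$ in (13) gives
$$M_2^{\mathsf T}e_ie_i^{\mathsf T}M_2=\big(1+\delta(1-\lambda_i)\big)e_ie_i^{\mathsf T}+O(\delta\sqrt\varepsilon).$$
Since $M_2=I+O(\varepsilon)$, reading row $i$ for each $i$ yields
$$M_2=I+\tfrac\delta2\operatorname{diag}(1-\lambda_i)+O(\delta\sqrt\varepsilon).$$
For the actual past, both multipliers thus have norm at most $1+\frac25\delta+O(\delta\sqrt\varepsilon)<1/\rho$. This proves the inequality in (3), and the equation has a unique solution by contraction.

*Reduction.* For that solution, (13) and $\tau\Psi(x)^l=\Psi(x)^l$ imply
$$X^l-\tau X^l=\delta\big(\Psi(x)^l-\tau X^l\big)+O(\delta\sqrt\varepsilon\,\omega).\tag{14}$$
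Since $\Pi\tau=\Pi$, applying $\Pi$ gives $x^l-\Psi(x)^l=O(\sqrt\varepsilon\,\omega)$.

The isometry $\tau$ conjugates diagonal entries, and $\tau^2Z=V^{-2}ZV^2$. The diagonal entries of $V^2$ are at least $1/(2k)$ apart. Therefore $\|Z-\Pi Z\|\le Ck^2\|Z-\tau Z\|$ for an absolute constant $C$. By (14), $\|X^l-x^l\|=O(\delta\omega)$.

These two estimates, (10), and the pivot bound give $\|X^l\|_\delta=O(\omega_l)+O(\sqrt\varepsilon\,\omega)$. Hence $\omega=O(\omega_l)$, and (12) follows for small $\varepsilon$.

In a local family, the words come from a finite list and $L$ is bounded. Dimension enters only through the factor $k^2$ and through passage from entries to norms. All constants are therefore polynomial in $k$. □

We always choose $\varepsilon$ after $\Lambda$ and $\theta$. We take it small enough for Lemmas 1 and 5, and so that $\sup_l\|X^l\|_\delta\le50$ implies $\|X_t^l\|\le60$. Start from
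$$X^l=-40I\ \ (l<0),\qquad X^0=v^0\in[10,11]^k.\tag{15}$$
To obtain an admissible run, it now suffices to verify inductively that the pivots are at least $1/5$ and that $|x^l|\le50$.

Let $\mu$, with $3\le\mu\le L$, bound the number of past values read by $\Phi$; it is chosen independently of $\Lambda$. From here on, implicit constants in error estimates depend on the program but not on $\Lambda$, $\varepsilon$, or $l$. For a local family they are also independent of $k$, since each component of $\Phi$ is a sum of boundedly many polynomials from a finite list.

**Lemma 6** Fix $C_1$, let $\Lambda$ be sufficiently large, and assume $\|X^j\|_\delta\le50$ for $j<l$. Put $\chi_i=q_i/(1-q_i)$. In each of the following cases, the pivots at time $l$ are at least $1/5$.

(a) If $|b_i|\ge1$ for all $i$, then $|x^l-x^{l-1}|\le C_0/\Lambda$, where $C_0$ is independent of $C_1$.

(b) Suppose the last $\mu$ values of $x$ are within $C_1/\Lambda$ of those of a paused sequence $\bar x$, with $\bar b=0$ and $q_i(\bar c)\le3/4$ for all $i$. Then
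$$x_i^l=-\chi_i(\bar c)\,\bar x_i^{l-1}+O(1/\Lambda),$$
with a constant that may depend on $C_1$.

**Proof** In case (a), $\lambda_i=\Lambda b_i^2+O(1)\ge\Lambda/2$. Lemma 5 applies and gives $\lambda_ia_i=O(1)$.

In case (b), any next value keeps $\bar x$ paused. By (11), at this past the affine function $\Phi_i$ equals $q_i(\bar c)(x_i^l-\bar x_i^{l-1})$. At the actual past its two coefficients differ by $O(1/\Lambda)$, and $\Lambda b_i^2=O(1/\Lambda)$. Thus $\lambda_i=1-q_i(\bar c)+O(1/\Lambda)\ge1/5$. Solving (12) for $x_i^l$ gives the claim. □

Put $r^m=(-1)^mx^{2m}$ and $\sigma^m=r^m+r^{m-1}$. Apply (a) at odd times and (b) at even times, with $\bar x^{2j}=\bar x^{2j+1}=x^{2j}$ and $C_1=C_0$. Since $q_i$ is even,
$$r_i^{m+1}=\chi_i(\sigma^m)\,r_i^m+O(1/\Lambda).\tag{16}$$
This remains valid as long as $|r^m|\le49$, $\sigma_i^m\ge1$, and $q_i(\sigma^m)\le3/4$.

To simulate a map $\psi$ with values in $[0,11]^k$, we use the target functions
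$$\hat\chi_i(\sigma)=\begin{cases}2,&\sigma\in[29,57]^k,\\[2pt] \dfrac{3\psi_i(\sigma/6)}{2\sigma_i},&\sigma\in[59,67]^k,\end{cases}\qquad \hat q_i=\frac{\hat\chi_i}{1+\hat\chi_i}\le\frac23.\tag{17}$$
Without errors, and with $\psi$ mapping $[10,11]^k$ into itself, $r^m$ then runs through
$$v,\quad 2v,\quad 4v,\quad \psi(v).$$
The three sums used in this round lie in $[50,55]^k$, $[30,33]^k$, and $[60,66]^k$.

**Theorem 1** Let $\varphi:[0,1]^k\to[0,1]^k$ be continuous, let $\eta>0$, and let $0<\theta\le10^{-3}$ be rational. There is a regular rational plant, of dimension independent of $\theta$, with $\|P^*-I\|\le10^{-3}$ and the following property. For every $z^0\in[0,1]^k$, some initial gains generate an admissible run such that
$$|z^{s+1}-\varphi(z^s)|\le\eta\qquad\text{for all }s\ge0 .$$
Here, for $s\ge1$, $z_i^s$ is the point of $[0,1]$ nearest to $\theta^{-1}|(P^{6s})_{i,2k+i}|-10$. Moreover,
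$$9\theta\le\|P^l-P^*\|\le60\theta\qquad\text{for all }l .$$

**Proof** Let $\psi(v)=10+\varphi(\operatorname{proj}(v-10))$, where $\operatorname{proj}$ is projection onto the cube and constants are added coordinatewise. Put $v^0=10+z^0$.

The map $\sigma\mapsto(\sigma_i\sigma_j)_j$ is injective on the positive orthant. Apply the Stone–Weierstrass theorem to $\hat q_i/\sigma_i^6$. For any $\zeta>0$, it gives a program with $q_i\le3/4$ and $|\chi_i-\hat\chi_i|\le\zeta$ on both cubes in (17). Choose $\Lambda$ so that $C_0/\Lambda$ and the error in (16) are at most $\zeta$. These choices fix $L$ and do not involve $\theta$ or $z^0$.

Assume that $v=r^{3s}\in[9.9,11.1]^k$ and $r^{3s-1}\in[39,45]^k$, as holds for $s=0$. For small $\zeta$, the next three sums lie in the required cubes, and
$$r^{3s+1}=2v+o(1),\qquad r^{3s+2}=4v+o(1),\qquad r^{3s+3}=\psi(v)+o(1).$$
By uniform continuity of $\hat\chi$, the errors tend to zero with $\zeta$, uniformly in $s$ and $v$. Take them below $\min(\eta,0.1)$. The assumption then propagates to $s+1$, and $9\le|x^l|\le50$ for all $l$. Lemma 1 gives the conclusions. □

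In particular, even in one fixed dimension, there is no plant-independent radius around $P^*$ within which admissible runs must converge.

### 4.2 Complexity of deciding convergence

We next make the run converge exactly when a computation halts. Consider a synchronous network of $k$ bits, in which each bit is assigned one bit as its *flag*. We require that each update reads boundedly many bits, and that each bit is read or used as a flag boundedly many times. The bounds are fixed independently of $k$.

**Lemma 7** Suppose that, along the orbit $z^0,z^1,\dots$ of such a network, all flags agree at every time. Let $s^*\le\infty$ be the first time at which they equal 1. In polynomial time one can construct a plant of Lemma 1, with $O(k)$ states and $1/\nu=k^{O(1)}$, and a rational $P^0$ with $\|P^0-I\|\le0.02$, such that:

- the run from $\mathcal K(P^0)$ is admissible;
- $\|P^l-P^*\|\ge0.009$ for $0\le l\le6s^*$;
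- the run converges if $s^*<\infty$.

**Proof** Take $\theta=10^{-3}$ and $v^s=10+z^s$. On $\{10,11\}^k$, let $\psi_i$ be $0$ if the flag of $i$ is on, and $10$ plus the updated bit otherwise. Extend $\psi$ to be constant near each of these points.

Each $\hat q_i$ depends on boundedly many coordinates. Choose $q_i$ to have the same value and gradient as $\hat q_i$ whenever those coordinates all lie in one of the sets
$$\{30,33\},\qquad\{40,44,50,51,54,55\},\qquad\{60,66\}.$$
In these coordinates, $\sigma\mapsto(\sigma_i\sigma_j)_j$ is a diffeomorphism of the positive orthant. Rational Hermite interpolation therefore supplies $\pi_i$. Only finitely many interpolation problems occur, so the programs form a local family.

*Before halting.* Put
$$\zeta_s=|r^{3s}-v^s|,\qquad \zeta_s'=|r^{3s-1}-4v^{s-1}|,\qquad \zeta=\zeta_s^2+\zeta_s'^2+1/\Lambda,$$
where $v^{-1}=(10,\dots,10)$. First-order interpolation and (16) give
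$$r^{3s+1}=2r^{3s}+O(\zeta),\qquad r^{3s+2}=4r^{3s}+O(\zeta),\qquad r^{3s+3}=\psi(v^s)+O(\zeta).$$
The last equality uses $r_i^{3s+2}/\sigma_i^{3s+2}=2/3+O(\zeta)$ and the local constancy of $\psi$.

For $s<s^*$, we obtain $\zeta_{s+1}\le C\zeta$ and $\zeta'_{s+1}\le4\zeta_s+C\zeta$. Both errors start at zero. For large $\Lambda$, induction gives $\zeta_s\le2C/\Lambda$ and $\zeta_s'\le10C/\Lambda$ for all $s\le s^*$. This also maintains the conditions for (16) and gives $|x^l|\ge9$ for $l\le6s^*$.

*After halting.* If $s^*<\infty$, then $r^{3s^*+3}=O(1/\Lambda)$. The next sum is $4v^{s^*}+O(1/\Lambda)$, so (16) applies once more. Thus $x^l=O(1/\Lambda)$ at the three times $6s^*+6$, $6s^*+7$, and $6s^*+8$.

Continue the ideal paused sequence by zeros, and apply Lemma 6(b) another $\mu$ times with $\bar b=\bar c=0$. The last $\mu$ values of $x$ are then at most $C_2/\Lambda$, for a constant $C_2\ge1$.

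Suppose that at a later time the maximum $y$ of the last $\mu$ values of $|x|$ is at most $C_2/\Lambda$. Since $\Phi$ has no terms of degree below two, the pivots are at least $1/2$ for large $\Lambda$. By (12),
$$|x^l|\le C(y^2+\Lambda y^3)+\frac{\omega_l}{100\Lambda}\le\frac y4+\frac{\omega_l}{100\Lambda}.$$
As $\omega_l\le50$, the bound $C_2/\Lambda$ persists. As $y\le\omega_l$, this estimate and (12) also give $\|X^l\|_\delta\le\omega_l/2$. Hence $X^l\to0$ and $P^l\to P^*$.

*Size.* The constant $\Lambda$ is independent of $k$. Thus $L=O(1)$ and $1/\varepsilon=k^{O(1)}$. The matrix $P^0$ is obtained from (2), (4), and (15) by boundedly many rational matrix operations. Since $X_t^0=v^0+O(\varepsilon)$, we have $\|P^0-I\|\le0.02$. □

The special initial gains can be built into the plant.

**Lemma 8** Take a plant of Lemma 1 with $n$ states and a rational symmetric $P^0$ with $\|P^0-I\|\le0.02$. Suppose that the run $(P^l)$ from $\mathcal K(P^0)$ is admissible. In polynomial time one can construct a stable regular plant with $3n$ states, and a matrix $0<Q\le2I$, such that:

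- its Riccati operator sends $\operatorname{diag}(P,Q)$ to $\operatorname{diag}(\mathcal R(P),Q)$;
- its run from zero gains is admissible and equals $\operatorname{diag}(P^0,Q),\operatorname{diag}(P^1,Q),\dots$;
- its state weight is $\operatorname{diag}(S_0,Q)$, with $0<S_0\le S$.

**Proof** Put $K_0=\frac25A$ and $A_0=A-BK_0$. By (6), $\|K_0\|\le0.401$ and $\|A_0\|\le0.802$. Hence
$$R'=P^0-S-K_0^{\mathsf T}K_0-A_0^{\mathsf T}P^0A_0>0 .$$
Add a control input $u'\in\mathbb R^n$ that has weight $R'$ and no effect on the state. Write
$$\hat B=[B\ \ 0],\qquad \hat R=\operatorname{diag}(I,R'),\qquad \hat K=\begin{bmatrix}K_0\\ I\end{bmatrix}.$$
The controller gain $\hat K$, together with zero disturbance gain, has value matrix exactly $P^0$. Every subsequent improvement sets $u'=0$.

Now substitute $(u,u')=\bar u-\hat K\xi$. To remove the cross term from the cost, put $\kappa=\nu/4$ and add a state $\xi'\in\mathbb R^{2n}$:
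$$\xi_+=A_0\xi+\hat B\bar u+Dw,\qquad \xi'_+=\bar u-\frac{\hat K\xi}{1-\kappa}.$$
This system is stable. Give it control weight $\kappa\hat R$ and state weight $\operatorname{diag}(S_0,Q)$, where
$$S_0=S-\frac\kappa{1-\kappa}\hat K^{\mathsf T}\hat R\hat K,\qquad Q=(1-\kappa)\hat R .$$
Since $\hat K^{\mathsf T}\hat R\hat K\le P^0$, (6) gives $S_0>0$. Expanding squares shows that
$$\xi^{\mathsf T}S_0\xi+\kappa\bar u^{\mathsf T}\hat R\bar u+\xi_+'^{\mathsf T}Q\xi'_+=\xi^{\mathsf T}S\xi+(\bar u-\hat K\xi)^{\mathsf T}\hat R(\bar u-\hat K\xi).$$
Thus the new Q-function for $\operatorname{diag}(P,Q)$ equals the previous one for $P$, plus $\xi'^{\mathsf T}Q\xi'$. For gains that ignore $\xi'$, the closed loop gains only zero eigenvalues. The listed properties follow, and $\operatorname{diag}(P^*,Q)$ is the stabilizing solution.

It remains to check controllability. Taking $\xi'_+$ as the input turns the system into the pair
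$$\left(\operatorname{diag}(\hat A,0),\ \begin{bmatrix}\hat B\\ I\end{bmatrix}\right),\qquad \hat A=\Big(I+\frac{2\kappa}{5(1-\kappa)}B\Big)A .$$
The Hautus rank condition holds at $0$ because $\hat A$ is invertible. It holds elsewhere because $\hat B$ has full row rank. □

**Theorem 2** Given a rational plant, it is PSPACE-hard to decide whether simultaneous PI converges from zero gains. This holds under the promise that the plant is regular, $A$ is stable, and the run is admissible.

**Proof** By padding, there is a PSPACE-complete language decided by a fixed deterministic one-tape machine within the space of its input. Arrange that it finishes at the first cell and then remains there. Each cell's next content, including the head and the machine state, depends only on that cell and its neighbors. Encoding cells in binary gives a network with bounded fan-in and fan-out.

Attach a complete binary tree of bits, all initially zero. Its root tests whether the first cell shows acceptance, and every other node copies its parent. Take the smallest such tree with at least as many leaves as the machine has bits. Use the leaves as flags, assigning each to at most three bits of the whole network.

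All flags agree at every time, and they turn on if and only if the machine accepts. Lemmas 7 and 8 complete the polynomial-time reduction. □

## 5 Comparison with value iteration

The plants just constructed are easy for value iteration. The comparison observed by Li et al. (2022) can therefore be reversed by an exponential factor.

**Theorem 3** There are stable regular rational plants of unbounded state dimension $n$, with descriptions of length $n^{O(1)}$ and $\|P^*\|\le2$, having both of the following properties.

(a) The PI run from zero gains is admissible and converges, but $\|P^l-P^*\|\ge0.009$ throughout its first $2^{\Omega(n)}$ iterations.

(b) Value iteration from zero reaches any error $\eta\in(0,1)$ within $n^{O(1)}\log(2/\eta)$ iterations.

**Proof** Apply the construction of Theorem 2 to a machine that counts through all binary strings on its $m$ cells and then accepts. We have $n=\Theta(m)$ and $2^m-1\le s^*<\infty$. Lemmas 7 and 8 give (a).

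By Lemma 8, the first value iterate is $\operatorname{diag}(S_0,Q)$. After that, its first block follows value iteration for the plant of Lemma 1. In the notation of that lemma, let $E_j$ be the error of this block, with $E_0=S_0-P^*$, and put $Z_j=-E_j^{-1}$. Then $Z_0\ge\Sigma$.

Equation (7) gives $FZ_{j+1}F^{\mathsf T}=Z_j-\Gamma$. By (5),
$$Z_{j+1}-\Sigma=F^{-1}(Z_j-\Sigma+\nu I)F^{-\mathsf T}.$$
Inductively, all iterates are defined, and $Z_j-\Sigma\ge\nu F^{-j}(F^{-j})^{\mathsf T}$ for $j\ge1$. Therefore
$$\|E_j\|\le\nu^{-1}\|F^j\|^2\le\nu^{-1}\rho^{2\lfloor j/(L+1)\rfloor}.$$
Since $L=O(1)$, $1-\rho^2=(L+1)\nu$, and $1/\nu=n^{O(1)}$, this proves (b). □

## 6 Conclusions

The equivalence between simultaneous PI and Newton's method gives local convergence, but no general global guarantee. Even when every iterate is admissible, the iteration can imitate arbitrary continuous dynamics on a cube, its convergence is PSPACE-hard to decide, and convergent runs can be exponentially long. The same conclusions apply to any learning method that reproduces (1), including minimax Q-learning with exact evaluation and improvement.

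The constructions use $\Theta(n)$ inputs and closed loops near the stability boundary. We have not shown that nonconvergence persists under rounding or under arbitrary perturbations of the initial gains. Corresponding results for a fixed number of inputs, and for continuous time, are left open.
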